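# Polynomial-size convex hulls for bilinear functions of fixed rank over boxes and budget polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convex hull of the joint graph of bilinear functions $y^\top A^i x$, $i=1,\dots,\kappa$. Here $x$ lies in a polytope $\Xi\subseteq\mathbb R^n$, and $y\in[0,1]^m$ satisfies $\mathbf 1^\top y\le b$ for an integer $b$. We prove that if $[A^1\cdots A^\kappa]$ has rank at most $r$, then this hull has an exact linear formulation with $(2mn\sigma)^{c(r)}$ scaled copies of $\Xi$. The parameter $\sigma$ is the largest ratio between two positive vertex slacks of a facet of $\Xi$. The bound does not depend on the entries of the matrices. In particular, every bilinear function of fixed rank over two boxes has a convex hull formulation of polynomial size. Our exponent is $2^{O(r^2)}$, and we show that any such exponent must grow at least linearly in $r$. The theorem also gives polynomial-size hulls for network interdiction with a cardinality budget, provided that attacks act through a matrix of fixed rank and that rewards and dual bounds are polynomially bounded integers.

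**Key words.** bilinear functions, convex hulls, extended formulations, low rank, network interdiction

**AMS subject classifications.** 52B12, 90C26, 90C35, 90C57

## 1. Introduction

Bilinear functions arise when one group of decisions sets the prices, capacities, or concentrations faced by another, as in pooling and network interdiction. Global optimization methods replace their graphs by convex relaxations, of which the convex hull is the strongest. A basic question is which of these hulls can be written as linear programs of polynomial size.

Davarnia, Richard, and Tawarmalani [7] describe the hull when $x$ lies in an arbitrary polytope $\Xi$ and $y$ lies in a simplex. They project a formulation with $m+1$ copies of $\Xi$, obtained from disjunctive programming [2] or the reformulation-linearization technique [23]. For other domains of $y$, this approach uses one copy of $\Xi$ per vertex [7, Remark 4]. Boxes and interdiction budget sets, however, can have exponentially many vertices. Some assumption is then unavoidable, because hulls over two boxes can require exponentially many inequalities [8, 16].

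In this paper we show that fixed rank is a sufficient assumption, as long as $\Xi$ has a compact formulation and a polynomially bounded slack ratio $\sigma$. Boxes, spanning tree polytopes, and network polytopes with small integer data all qualify. The coefficients of the bilinear functions may be arbitrary real numbers.

Over boxes, compact hulls are known in several cases. The McCormick inequalities [19] suffice for certain sign patterns [5], which include those of rank-one matrices. Other results cover bounded treewidth [4] and special classes of graphs [11]. If the low-rank factors have small integer entries, dynamic programming [18] gives formulations of pseudopolynomial size. Finite hierarchies for general disjoint bilinear programs appear in [24]. Low rank has also been used to convexify a different class of sets, namely epigraphs of convex functions with indicator variables [6, 12]. We know of no earlier polynomial bound for bilinear functions with arbitrary coefficients, even for rank two over boxes.

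Optimization in fixed rank is well understood [1, 13, 20, 21]. These algorithms enumerate polynomially many candidates, but the list changes with the linear part of the objective. Over two boxes the hull still has $2^{m+n}$ vertices. Moreover, polynomial-time optimization does not by itself imply a compact formulation [22].

Our formulation takes disjunctions on short integer summaries of $y$, which we call sketches. Rounding alone would give only an approximation. To obtain exactness, we follow the slack of a valid inequality through geometrically decreasing thresholds. At each threshold, a bounded number of sketches identifies a nearly tight point well enough to make the slack almost separable. Points that are far from tight may be misidentified, but the resulting error is paid for by slack collected at earlier thresholds.

Three ingredients have precedents. Normalizing vectors after a change of coordinates is familiar from Forster [9]. Geometrically decreasing weights are used in nonnegative factorizations by Hrubeš [14]. Our rounding of norms is an explicit instance of the finiteness of Nagata dimension proved by Lang and Schlichenmaier [17].

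Section 2 constructs the formulation and proves that it is exact. Section 3 specializes it to boxes and gives a lower bound. Section 4 treats network interdiction, and section 5 lists open questions.

**Notation.** We write $\operatorname{xc}(P)$ for the least number of inequalities in a linear extended formulation of $P$, and $1_B$ for the indicator function of a set $B$. A *Euclidean norm* is a norm induced by an inner product, and $\nu^*$ denotes the dual of $\nu$. We write $\nu\sim_t\nu'$ if $\nu/t\le\nu'\le t\nu$.

## 2. Convexification procedure

Let $\Xi\subseteq\mathbb R^n$ be a nonempty polytope with vertex set $V$. For integers $1\le b\le m$, let $\Delta_{m,b}=\{y\in[0,1]^m\mid \mathbf 1^\top y\le b\}$. This set is a simplex when $b=1$ and a box when $b=m$. Given $A^1,\dots,A^\kappa\in\mathbb R^{m\times n}$, we study

$$\mathcal S=\{(x;y;z)\in\Xi\times\Delta_{m,b}\times\mathbb R^\kappa\mid z_i=y^\top A^ix,\ i=1,\dots,\kappa\}.$$

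**Definition 2.1.** The *slack ratio* of a polytope is the least $\sigma\ge1$ for which the polytope is described by equations and affine inequalities $h_i\ge0$ such that each $h_i$ takes values in $\{0\}\cup[1,\sigma]$ at the vertices.

**Theorem 2.2.** *Assume that $\Xi$ has slack ratio at most $\sigma$ and that the $m\times\kappa n$ matrix $[A^1\cdots A^\kappa]$ has rank at most $r$, where $r\ge1$. Then $\operatorname{conv}(\mathcal S)$ has an extended formulation consisting of linear equations and at most $(2mn\sigma)^{c(r)}$ constraints of the form $\zeta\ge0$, $x'\in\zeta\Xi$, where $c(r)=2^{O(r^2)}$. In particular,*

$$\operatorname{xc}(\operatorname{conv}(\mathcal S))\le(2mn\sigma)^{c(r)}\,(\operatorname{xc}(\Xi)+1).$$

The next example motivates the construction.

*Example* 1. Consider $\sum_jy_j(2^ju+\beta_j)$ for $y\in\{0,1\}^m$, where $u$ is linear in $x$. A disjunction on the value of $\sum_j2^jy_j$ removes the bilinear part, but it has $2^m$ terms. Suppose, however, that $y$ is a minimizer for $u$ and that $y'$ is a minimizer for some $u'>u$. Then $y'\le y$, so the two points coincide exactly when $\sum_jy_j=\sum_jy'_j$. Shortening the long coefficients has therefore kept enough information to tell such points apart. Our sketches shorten long vectors and round the result.

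We first add $b$ slack variables to $y$, with zero rows in each $A^i$. This at most doubles $m$, preserves the rank, and turns the budget into an equation. From now on we work with

$$Y=\{y\in\{0,1\}^m\mid \mathbf 1^\top y=b\}.$$

By bilinearity, $\operatorname{conv}(\mathcal S)$ is the polytope generated by its points with $(x,y)\in V\times Y$. Choose $\bar a_j\in\mathbb R^r$ and $U^i\in\mathbb R^{r\times n}$ such that row $j$ of $A^i$ is $\bar a_j^\top U^i$. Set $d=r+1$ and $a_j=(\bar a_j;1)\in\mathbb R^d$. We use the constants

$$
\begin{aligned}
&M=n\sigma+m+1, && N=(2m+2d)^{d(d+3)/2}, && \Gamma=16d^2m,\\
&R=24MN+1, && Q=dR\Gamma^6, && \epsilon=(1024d^4mMR)^{-1},\\
&\Theta=Q^{8(2d+1)^d}, && H=\lceil d\Theta/\epsilon\rceil, && D=2^{d(d+1)/2}.
\end{aligned}
$$

For $T\in\mathbb R^{d\times d}$, define

$$\omega_j=\frac{H}{\max\{H,\|Ta_j\|_\infty\}},\qquad \hat a_j=\lfloor H\omega_jTa_j\rfloor\in\mathbb Z^d,\qquad \phi_T(y)=\sum_{j=1}^my_j\hat a_j.\tag{2.1}$$

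We call $\phi_T$ a *sketch*. A *level set* of a collection of sketches is a subset of $Y$ obtained by prescribing their values. A set is *determined* by the collection if it is a union of level sets. It is *admissible* if it is determined by at most $2D$ sketches.

Given a collection of at most $2D$ sketches, the *state* of $y$ after $j$ steps lists $\sum_{l\le j}y_l$ and the partial sums $\sum_{l\le j}y_l\hat a_l$ of these sketches. Consider the subsets of $Y$ obtained by prescribing a collection, an index $j$, the state after $j-1$ steps, the value of $y_j$, and the state after $m$ steps. Let $\mathcal W$ be the family of their indicator functions.

**Proposition 2.3.** *We have $|\mathcal W|\le(2mn\sigma)^{2^{O(r^2)}}$. If $B$ is admissible and $h$ is affine and nonnegative on $B$, then $1_Bh$ is a conic combination of members of $\mathcal W$.*

*Proof.* The vectors $\hat a_j$ are determined by the signs of the functions $\alpha(Ta_j)_i+\alpha'(Ta_j)_{i'}+\alpha''$, where $\alpha,\alpha',\alpha''$ are integers of absolute value at most $H^2$. These functions define an arrangement of at most $md^2(2H^2+1)^3$ hyperplanes in $\mathbb R^{d\times d}$. Hence there are $(mdH)^{O(d^2)}$ sketches. A state consists of at most $2Dd+1$ integers of absolute value at most $mH^2$. The bound on $|\mathcal W|$ follows.

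For the second claim, we may assume that $B$ is one nonempty level set. Form the acyclic network whose nodes are the pairs (step, state) visited by points of $B$ and whose arcs are their transitions. Its source–sink paths correspond exactly to the points of $B$. Assign arc lengths so that the path of $y$ has length $h(y)$.

Shortest-path potentials express $h(y)$ as $\min_Bh\ge0$ plus a sum of nonnegative reduced lengths along this path. Add $\min_Bh$ to the reduced lengths of the first step. The claim follows because, for each arc, the indicator that $y$ lies in $B$ and uses that arc belongs to $\mathcal W$. $\square$

The formulation has variables $(\zeta_w;x^w)$ for $w\in\mathcal W$ and constraints

$$\zeta_w\ge0,\quad x^w\in\zeta_w\Xi\qquad\forall w\in\mathcal W,\tag{2.2a}$$

$$\sum_wc_w(\zeta_w;x^w)=0\qquad\text{whenever }\sum_wc_ww=0\text{ on }Y.\tag{2.2b}$$

A solution defines a linear functional $L$ by $L(w)=\zeta_w$ and $L(wx)=x^w$. Its domain is the span of the functions $w(y)g(x)$ on $\Xi\times Y$, with $g$ affine. By Proposition 2.3, this domain contains $1$, the variables, and the bilinear functions. We complete the formulation by requiring $L(1)=1$ and projecting to

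$$\big(L(x);\,L(y);\,L(y^\top A^1x),\dots,L(y^\top A^\kappa x)\big).$$

Evaluation at a point of $V\times Y$ gives a solution, so the projection contains $\operatorname{conv}(\mathcal S)$.

For the reverse inclusion, fix a solution $L$ and a valid inequality for $\operatorname{conv}(\mathcal S)$. The slack of this inequality has the form

$$F(x,y)=f(x)+\sum_{j=1}^my_j(\bar a_j^\top Ux+\beta_j)\ge0\qquad\text{on }V\times Y,\tag{2.3}$$

where $f$ is affine and $U\in\mathbb R^{r\times n}$. We must prove that $L(F)\ge0$. Apart from linearity and $L(1)=1$, we use only the following consequence of Proposition 2.3:

$$L\big(1_B\,h(y)\,g(x)\big)\ge0\tag{2.4}$$

whenever $B$ is admissible, $g$ and $h$ are affine, $g\ge0$ on $V$, and $h\ge0$ on $B$.

### 2.1. Truncation and nearly separable functions

The slack ratio enters the proof only through the next result.

**Proposition 2.4.** *Let $g$ be affine and nonnegative on $\Xi$, and let $t>0$. There is an affine function $[g]_t$ such that*

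$$\min\{g,t\}\le[g]_t\le\min\{g,Mt\}\qquad\text{on }V.$$

*The same holds with $\operatorname{conv}(Y)$ and $Y$ in place of $\Xi$ and $V$.*

*Proof.* By linear programming duality and Carathéodory's theorem, $g=\pi_0+\sum_{i\in I}\pi_ih_i$ on $\Xi$. Here $\pi\ge0$, $|I|\le n$, and the $h_i$ are as in Definition 2.1. Replace each coefficient $\pi_i$, including $\pi_0$, by $\min\{\pi_i,t\}$. The upper bounds are immediate. If the value at a vertex decreases, then some modified term is positive there, and this term is at least $t$. The same argument applies to $\operatorname{conv}(Y)$, whose slack ratio is $1$. $\square$

A function is *biaffine of rank at most $s$* if it has the form $g(x)+h(y)+\sum_{i\le s}p_i(x)q_i(y)$, where all of these functions are affine. The *mixed differences* of a function $G$ are the numbers

$$G(x,y)-G(x,y')-G(x',y)+G(x',y').$$

We next show that $L$ respects the minimum of $G$ when these numbers are small and vanish near a minimizer.

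**Proposition 2.5.** *Let $B\neq\emptyset$ be admissible. Let $G$ be biaffine of rank at most $s$, with mixed differences on $V\times B$ bounded in absolute value by $\eta>0$. Let $(x^*,y^*)$ minimize $G$ on $V\times B$, with value $G^*$, and set $\gamma=s^2\eta$.*

(i) *We have $L(1_BG)\ge(G^*-\gamma)L(1_B)$.*

(ii) *Assume that the mixed difference at $x,x^*,y,y^*$ vanishes for all $(x,y)\in V\times B$ with $G(x,y^*)\le G^*+\gamma$ and $G(x^*,y)\le G^*+\gamma$. Then $L(1_BG)\ge G^*L(1_B)$.*

*Proof.* Write

$$G=G^*+g(x)+h(y)+p(x)^\top q(y),$$

where $g=G(\cdot,y^*)-G^*\ge0$ on $V$ and $h=G(x^*,\cdot)-G^*\ge0$ on $B$. The maps $p,q$ are affine, and $p^\top q$ is the mixed difference at $x,x^*,y,y^*$.

Restrict to the span of $p(V)$, and use as coordinate basis a basis of maximum volume chosen from $p(V)$. Then $|p_i|\le1$ on $V$ by Cramer's rule. Also $|q_i|\le\eta$ on $B$, since $q_i(y)$ is now a mixed difference.

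If affine functions satisfy $|p'|\le g'$ on $V$ and $|q'|\le h'$ on $B$, then

$$L\big(1_B(g'h'+p'q')\big)\ge0.\tag{2.5}$$

This follows from (2.4) and the identity $2(g'h'+p'q')=(g'+p')(h'+q')+(g'-p')(h'-q')$. Taking $g'=1$ and $h'=\eta$ for each coordinate proves (i).

For (ii), let $\Pi$ be the orthogonal projection onto the span of $\{p(x)\mid x\in V,\ g(x)\le\gamma\}$. Then

$$p^\top q=(p-\Pi p)^\top q+p^\top\Pi q.$$

The vector $p-\Pi p$ vanishes where $g\le\gamma$, so its coordinates are bounded in absolute value by $\sqrt s\,g/\gamma$ on $V$. By assumption, $\Pi q$ vanishes where $h\le\gamma$, so its coordinates are bounded by $\sqrt s\,\eta h/\gamma$ on $B$. Applying (2.5) to each product gives

$$L(1_B\,p^\top q)\ge-\frac{s^{3/2}\eta}{\gamma}L\big(1_B(g+h)\big)\ge-L\big(1_B(g+h)\big).\qquad\square$$

### 2.2. Recognizing nearly tight points

For $u\in\mathbb R^d$, let $\ell_j(u)=a_j^\top u+\beta_j$, and let $s_j(y)=2y_j-1$. For $x\in V$, let $\bar y\in Y$ select the $b$ smallest coefficients of $y$ in (2.3). Choose a number $t(x)$ such that $u(x)=(Ux;t(x))$ satisfies $s_j(\bar y)\ell_j(u(x))\le0$ for all $j$. For every $y\in Y$,

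$$F(x,y)-F(x,\bar y)=\sum_j\max\{0,s_j(y)\ell_j(u(x))\}.$$

To make the sets below bounded, we append $2d$ indices $j>m$ with $s_j\equiv1$ and $\ell_j(u)=\pm u_i-\Omega$. Here $\Omega\ge\max_{x\in V}\|u(x)\|_\infty$, and we again denote the gradients by $a_j$. Define the convex function $\psi_y(u)=\max_js_j(y)\ell_j(u)$. Since $F\ge0$, we obtain

$$\psi_y(u(x))\le F(x,y)\qquad\forall(x,y)\in V\times Y.\tag{2.6}$$

For a threshold $\Lambda>0$, let

$$S(\Lambda)=\{y\in Y\mid F(x,y)\le\Lambda\text{ for some }x\in V\}.$$

For $y\in S(\Lambda)$, the polytope $P_y=\{u\mid\psi_y(u)\le2\Lambda\}$ contains a point where $\psi_y\le\Lambda$. It is therefore full-dimensional.

We use John's theorem [15] together with its converse [3]. A full-dimensional polytope in $\mathbb R^d$ contains a unique ellipsoid of maximum volume, and it lies in the $d$-fold dilation of this ellipsoid about its center. Further, at most $d(d+3)/2$ of its defining half-spaces intersect in a polytope with the same maximal ellipsoid.

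Thus we obtain a center $c_y$ and a Euclidean norm $\nu_y$ with

$$\{u\mid\nu_y^*(u-c_y)\le\Lambda\}\subseteq P_y\subseteq\{u\mid\nu_y^*(u-c_y)\le d\Lambda\},\tag{2.7}$$

where the left-hand set is the maximal ellipsoid. In particular, the range of $a^\top u$ over $P_y$ has length between $2\Lambda\nu_y(a)$ and $2d\Lambda\nu_y(a)$. We call this length the width in direction $a$.

**Proposition 2.6.** *Fix $\Lambda>0$.*

(i) *There are at most $N$ distinct norms $\nu_y$ with $y\in S(\Lambda)$.*

(ii) *If $x,x^0\in V$ and $F(x^0,y)\le\Lambda$, then $\nu_y^*(u(x)-u(x^0))\le2d\max\{F(x,y),\Lambda\}$.*

(iii) *If $y\in S(\Lambda/R)$ and $\nu'_y$ is its norm at threshold $\Lambda/R$, then $\nu'_y\sim_{dR}\nu_y$.*

*Proof.* Only $2m+2d$ half-spaces occur in the polytopes $P_y$, which gives (i).

For (ii), let $t=\max\{F(x,y)/\Lambda,1\}$. By (2.6) and convexity, both $u(x^0)$ and $u(x^0)+(u(x)-u(x^0))/t$ lie in $P_y$. Now apply (2.7).

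For (iii), the polytope at threshold $\Lambda/R$ lies in $P_y$. It also contains the copy of $P_y$ shrunk by the factor $1/(2R)$ toward a point where $\psi_y\le\Lambda/R$. Comparing widths gives $\nu_y/(2d)\le\nu'_y\le dR\nu_y$. $\square$

We now assign a sketch to each norm so that nearby norms use few sketches in total. The proof is in the appendix.

**Proposition 2.7.** *There is a map $\nu\mapsto\phi[\nu]$ from Euclidean norms on $\mathbb R^d$ to sketches with the following properties.*

(i) *The collection $\mathcal N(\nu,t)=\{\phi[\nu']\mid\nu'\sim_t\nu\}$ has at most $D$ members when $t\le Q^4$.*

(ii) *For each $\nu$ there are $\omega_j\in(0,1]$ and $e_j\in\mathbb R^d$, $j\le m$, such that $\nu(e_j)\le\epsilon$, and either $\omega_j=1$ or $\omega_j\nu(a_j)\ge1/\epsilon$. Whenever $\phi[\nu](y)=\phi[\nu](y')$, they satisfy*

$$\sum_j(y'_j-y_j)\,\omega_ja_j=\sum_j(y'_j-y_j)\,e_j.\tag{2.8}$$

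The next result extends the observation in Example 1. It shows that a sketch cannot confuse two nearly tight points whose norms are very different.

**Proposition 2.8.** *Let $y,y'\in S(\Lambda)$ have the same value under $\phi[\nu_y]$, and let $\omega_j$ be the weights associated with $\nu_y$. Then $\nu_{y'}\sim_{\Gamma^3}\nu_y$, and $\omega_j=1$ whenever $y_j\ne y'_j$.*

*Proof.* Replacing $\ell_j(u)$ by $\ell_j(\Lambda u)/\Lambda$, we may assume that $\Lambda=1$. Write $\nu=\nu_y$, $c=c_y$, $s_j=s_j(y)$, and $J=\{j\mid y_j\ne y_j'\}$. Take any $u\in P_{y'}$, and set $w=u-c$ and $\rho=\nu^*(w)$.

By (2.7), $s_j\ell_j(c)\le2-\nu(a_j)$ for all $j$. For $j\in J$ we also have $s_j\ell_j(u)\ge-2$, and hence

$$s_ja_j^\top w\ge\nu(a_j)-4.$$

Equation (2.8) gives $\sum_{j\in J}\omega_js_ja_j^\top w\le m\epsilon\rho$. Each term of this sum is at least $-4$, so

$$\omega_js_ja_j^\top w\le4m+m\epsilon\rho\qquad\forall j\in J.\tag{2.9}$$

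We claim that $\rho\le\Gamma$. We may assume that $\rho>d$. The segment from $c$ to $u$ then leaves $P_y$ at a point $c+\theta w$ with $0<\theta\le d/\rho<1$. At this point $s_j\ell_j=2$ for some $j$. Since $P_y$ also contains a point where $s_j\ell_j\le1$, the width bound gives $\nu(a_j)\ge1/(2d)$. Moreover,

$$\theta s_ja_j^\top w=2-s_j\ell_j(c)\ge\nu(a_j).$$

It follows that $s_j\ell_j(u)>2$, and so $j\in J$. Both alternatives in Proposition 2.7(ii) give $\omega_j\nu(a_j)\ge1/(2d)$. Thus (2.9) yields $\rho/(2d^2)\le4m+m\epsilon\rho$. Since $m\epsilon\le1/(4d^2)$, the claim follows.

For every $j\in J$, inequality (2.9) now gives

$$\omega_j\nu(a_j)\le4+4m+m\epsilon\Gamma\le9m<1/\epsilon.$$

Therefore $\omega_j=1$ and $\nu(a_j)\le9m$.

The claim holds for every $u\in P_{y'}$, so comparing widths gives $\nu_{y'}\le\Gamma\nu$. For the other direction, choose $u'$ with $\psi_{y'}(u')\le1$. On the maximal ellipsoid of $P_y$, the function $s_j(y')\ell_j$ is at most $2$ for $j\notin J$. For $j\in J$ it is at most $1+9m(\Gamma+1)\le\Gamma^2$. Shrinking this ellipsoid toward $u'$ by the factor $\Gamma^{-2}$ therefore places it inside $P_{y'}$. Hence $\nu\le d\Gamma^2\nu_{y'}\le\Gamma^3\nu_{y'}$. $\square$

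We use this to partition the nearly tight points.

**Proposition 2.9.** *For each $\Lambda>0$ there is a family of subsets $C\subseteq Y$, called cells, with norms $\nu_C$, such that:*

(i) *every cell meets $S(\Lambda)$, and every point of $S(\Lambda)$ lies in exactly one cell;*

(ii) *each cell $C$ is a level set of $\mathcal N(\nu_C,\Gamma^6)$;*

(iii) *$\nu_y\sim_{\Gamma^3}\nu_C$ for all $y\in C\cap S(\Lambda)$;*

(iv) *the norms $\nu_C$ take at most $N$ values.*

*Proof.* A *label* is a pair $(\phi,v)$ such that $\phi=\phi[\nu_y]$ and $v=\phi(y)$ for some $y\in S(\Lambda)$. For each label $\alpha$, fix one such $y$ and denote its norm by $\nu_\alpha$. Order the labels arbitrarily. A point $y'$ *carries* $(\phi,v)$ if $\phi(y')=v$. Every $y\in S(\Lambda)$ carries a label, and Proposition 2.8 gives $\nu_y\sim_{\Gamma^3}\nu_\alpha$ for each label $\alpha$ that it carries.

For $y\in S(\Lambda)$, let $\alpha$ be its first label. Let $C(y)$ be the level set of $\mathcal N(\nu_\alpha,\Gamma^6)$ containing $y$, and give it the norm $\nu_\alpha$.

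Any $y'\in C(y)\cap S(\Lambda)$ also carries $\alpha$. Hence each label $\alpha'$ carried by $y$ or $y'$ satisfies $\nu_{\alpha'}\sim_{\Gamma^6}\nu_\alpha$, and its sketch is constant on $C(y)$. The two points therefore carry the same labels, and $C(y')=C(y)$. This proves (i)–(iii). Statement (iv) follows from Proposition 2.6(i). $\square$

Distinct cells with the same norm are disjoint. Cells with different norms may overlap outside $S(\Lambda)$.

### 2.3. Exactness of the formulation

On each cell we replace $F$ by a bounded, nearly separable function that equals $F$ wherever $F$ is small.

**Proposition 2.10.** *Let $C$ be a cell at threshold $\Lambda$, and let $\lambda=\Lambda/R$. There is a biaffine function $F_C$ of rank at most $r$ such that:*

(i) *$\min\{F,\lambda\}\le F_C\le\min\{F,5M\lambda\}$ on $V\times C$;*

(ii) *the mixed differences of $F_C$ on $V\times C$ have absolute value at most $\lambda/(32d^2)$;*

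(iii) *$F_C$ and $F$ have the same mixed differences on $V_C\times(C\cap S(\Lambda))$, where*

$$V_C=\{x\in V\mid F(x,y)\le\Lambda\text{ for some }y\in C\}.$$

*Proof.* Let $(x^0,y^0)$ minimize $F$ on $V\times C$. Then $F(x^0,y^0)\le\Lambda$. Put $\nu=\nu_{y^0}$ and

$$g(x)=F(x,y^0)-F(x^0,y^0),\qquad h(y)=F(x^0,y),\qquad v(y)=\sum_j(y_j-y^0_j)a_j.$$

We have $g\ge0$ on $V$ and $h\ge0$ on $Y$. The vector $v(y)$ lies in $\mathbb R^r\times\{0\}$, and

$$F(x,y)=g(x)+h(y)+v(y)^\top(u(x)-u(x^0)).$$

Let $b_1,\dots,b_r$ be a $\nu$-orthonormal basis of $\mathbb R^r\times\{0\}$. The functions $p_i(x)=b_i^\top(u(x)-u(x^0))$ do not involve $t(x)$, so they are affine. By Proposition 2.6(ii), $|p_i|\le2d(g+\Lambda)$ on $V$.

Let $e(y)=\sum_j(y_j-y_j^0)e_j$, with the vectors $e_j$ associated with $\nu$. Let $q_i(y)$ be the $\nu$-inner product of $e(y)$ and $b_i$. Then $q_i$ is affine and $|q_i|\le m\epsilon$ on $Y$.

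The sketch $\phi[\nu]$ is constant on $C$ by Proposition 2.9. Proposition 2.8 and (2.8) therefore give $v(y)=e(y)$ on $C\cap S(\Lambda)$. Consequently,

$$F=g+h+\sum_ip_iq_i\qquad\text{on }V\times(C\cap S(\Lambda)).\tag{2.10}$$

Using Proposition 2.4, define

$$\bar p_i=\tfrac12\big[2d(g+\Lambda)+p_i\big]_{16d\Lambda}-\tfrac12\big[2d(g+\Lambda)-p_i\big]_{16d\Lambda},$$

$$F_C=[g]_{2\lambda}+[h]_{2\lambda}+\sum_i\bar p_iq_i.$$

On $V$ we have $|\bar p_i|\le8dM\Lambda$, and $\bar p_i=p_i$ wherever $g\le3\Lambda$. Hence

$$\Big|\sum_i\bar p_iq_i\Big|\le8d^2mM\epsilon\Lambda=\frac{\lambda}{128d^2}.$$

This proves (ii) and the bound $F_C\le5M\lambda\le\Lambda$. It also shows that $F_C\ge\lambda$ whenever $g\ge2\lambda$ or $h\ge2\lambda$. To complete (i), take $(x,y)\in V\times C$ and consider three cases.

First, assume that $y\notin S(\Lambda)$. Then $F(x,y)>\Lambda$ and $h(y)>\Lambda$, so $\lambda\le F_C\le F$.

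Second, assume that $y\in S(\Lambda)$ and $g(x)>3\Lambda$. Equation (2.10) gives $F\ge g-(g+\Lambda)/4>\Lambda$, and again $\lambda\le F_C\le F$.

Third, assume that $y\in S(\Lambda)$ and $g(x)\le3\Lambda$. Then

$$F-F_C=(g-[g]_{2\lambda})+(h-[h]_{2\lambda})\ge0.$$

If this difference is positive, then $g>2\lambda$ or $h>2\lambda$, so $F_C\ge\lambda$. This proves (i).

The first two cases show that $g\le3\Lambda$ on $V_C$. The last identity then gives (iii). $\square$

*Proof of Theorem* 2.2. Choose $\Lambda_1>\max_{V\times Y}F$, and set $\Lambda_k=\Lambda_1R^{1-k}$ for $k\ge0$. Let $S_k=S(\Lambda_k)$, let $\mathcal C_k$ be the corresponding cells, and define

$$\Phi_k=\sum_{C\in\mathcal C_k}1_CF_C.$$

The cells of $\mathcal C_0$ partition $Y$, and $\Phi_0=F$ by Proposition 2.10(i). We will show that $L(\Phi_0)\ge L(\Phi_k)$ for all $k$ and that $L(\Phi_k)\to0$.

*Step 1: linking consecutive thresholds.* Split each $C\in\mathcal C_k$ into the level sets of $\mathcal N(\nu_C,Q^3)$. We call them the *atoms* of level $k$, and regard atoms of different cells as distinct. An atom is *continuing* if it meets $S_{k+1}$, and *terminal* otherwise.

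Let $A\subseteq C$ be continuing. Take $y\in A\cap S_{k+1}$, and let $C'\in\mathcal C_{k+1}$ contain $y$. Propositions 2.6(iii) and 2.9(iii) give $\nu_C\sim_Q\nu_{C'}$. The sketches defining $C'$ are thus constant on $A$, so $A\subseteq C'$. By Proposition 2.9(i), $C'$ does not depend on $y$. We call it the *successor* of $A$.

Distinct atoms with the same successor are disjoint. This is clear for atoms of the same cell. Otherwise, let them be $A\subseteq C$ and $\tilde A\subseteq\tilde C\neq C$. Then $\nu_C\sim_{Q^2}\nu_{\tilde C}$, so $A$ is either contained in $\tilde C$ or disjoint from it. Containment is impossible, since $A$ contains a point of $S_k$, and this point lies in only one cell of $\mathcal C_k$.

For $C'\in\mathcal C_{k+1}$, let $Z_{C'}$ be what remains of $C'$ after removing the atoms whose successor is $C'$. This set misses $S_{k+1}$ and is determined by $\mathcal N(\nu_{C'},Q^4)$. Merge the sets $Z_{C'}$ that have the same norm $\nu_{C'}$; the sets being merged are disjoint. We obtain a list $\mathcal Z_{k+1}$ of at most $N$ sets. Each misses $S_{k+1}$ and is determined by at most $D$ sketches.

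Let $X_k$ and $O_k$ be the sums of the indicators of the terminal and continuing atoms of level $k$, respectively. Then $X_0+O_0=1$ and $X_{k+1}+O_{k+1}=O_k+\sum_{Z\in\mathcal Z_{k+1}}1_Z$. Therefore

$$O_k+\sum_{i=0}^kX_i=1+\sum_{i=1}^k\sum_{Z\in\mathcal Z_i}1_Z.\tag{2.11}$$

*Step 2: estimates on one cell.* Fix $C\in\mathcal C_k$, and write $\lambda=\Lambda_{k+1}$. For an atom $A\subseteq C$, set $G_A=F_C$ if $A$ is terminal, and $G_A=F_C-F_{C'}$ if it has successor $C'$.

Proposition 2.5 applies to $\pm F_C$ on admissible subsets of $C$, and to $G_A$ on admissible subsets of $A$. In both cases we take $s=2d$, $\eta=\lambda/(16d^2)$, and $\gamma=\lambda/4$. Its first part gives

$$|L(1_BF_C)|\le6M\Lambda_{k+1}L(1_B)\qquad\text{for admissible }B\subseteq C.\tag{2.12}$$

We claim that, for admissible $B\subseteq A$,

$$L(1_BG_A)\ge0,\qquad\text{and}\qquad L(1_BG_A)\ge\tfrac14\Lambda_{k+1}L(1_B)\ \text{ if }B\cap S_{k+1}=\emptyset.\tag{2.13}$$

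We may assume that $B\ne\emptyset$. Since $5M\Lambda_{k+2}\le\lambda/4$, Proposition 2.10(i) shows that $G_A\ge0$ on $V\times A$. It also shows that $G_A\ge3\lambda/4$ wherever $F>\lambda$. Let $(x^*,y^*)$ minimize $G_A$ on $V\times B$, with value $G^*$.

If $G^*\ge\lambda/2$, then Proposition 2.5(i) proves (2.13). This covers the case where $B$ misses $S_{k+1}$.

Otherwise, $A$ is continuing and $G^*+\gamma<3\lambda/4$. Every pair $(x,y)$ considered in Proposition 2.5(ii) then satisfies

$$F(x,y^*)\le\lambda,\qquad F(x^*,y)\le\lambda.$$

Hence $x,x^*\in V_C\cap V_{C'}$ and $y,y^*\in S_{k+1}$. By Proposition 2.10(iii), the mixed differences of $F_C$ and $F_{C'}$ at these points both equal that of $F$. The mixed difference of $G_A$ vanishes, and Proposition 2.5(ii) completes the proof of (2.13).

*Step 3: paying for the sets $Z$.* Let $E_k=\sum_AL(1_AG_A)$, where the sum runs over the atoms of level $k$. By (2.13),

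$$E_k\ge0,\qquad L(X_k)\le4E_k/\Lambda_{k+1}.$$

Fix $Z\in\mathcal Z_{k+1}$. Split each atom $A$ of level $k$ into the admissible sets $A\cap Z$ and $A\setminus Z$. Applying (2.13) to both gives

$$\sum_AL(1_{A\cap Z})\le4E_k/\Lambda_{k+1}.$$

Now multiply (2.11) by $1_Z$ and apply $L$. All sets that occur are admissible. In particular, $L(1_Z1_{Z'})\ge0$ for the sets $Z'$ on the right, and $L(1_ZX_i)\le L(X_i)$. We obtain

$$L(1_Z)\le\sum_{i<k}L(X_i)+\sum_AL(1_{A\cap Z})\le4\sum_{i=0}^k\frac{E_i}{\Lambda_{i+1}}.\tag{2.14}$$

*Step 4: summation.* By construction,

$$\Phi_k-\Phi_{k+1}=\sum_A1_AG_A-\sum_{C'\in\mathcal C_{k+1}}1_{Z_{C'}}F_{C'}.$$

Using (2.12) at level $k+1$, then (2.14) and $|\mathcal Z_{k+1}|\le N$, we find

$$L(\Phi_k)-L(\Phi_{k+1})\ge E_k-24MN\sum_{i=0}^kE_iR^{i-k-1}.$$

Since $R-1=24MN$, summing over $k<K$ gives

$$L(\Phi_0)-L(\Phi_K)\ge\Big(1-\frac{24MN}{R-1}\Big)\sum_{k<K}E_k=0.$$

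Cells with the same norm are disjoint level sets of one collection, so $\sum_{C\in\mathcal C_K}L(1_C)\le N$. By (2.12), $|L(\Phi_K)|\le6MN\Lambda_{K+1}$, which tends to zero. Hence $L(F)\ge0$. The size bound is given by Proposition 2.3. $\square$

### 2.4. Variations and properties

*Remark* 1. The thresholds, ellipsoids, and cells appear only in the proof. The family $\mathcal W$ depends on the bilinear functions only through the vectors $\bar a_j$. A single system (2.2) therefore convexifies all bilinear functions whose matrices have their columns in a given $r$-dimensional space.

*Remark* 2. For fixed $r$, rational data, and a given formulation of $\Xi$, the system can be constructed in time polynomial in the input size and the given bound $\sigma$. The sketches are listed by enumerating the arrangement in Proposition 2.3. A basis for (2.2b) is obtained from the kernel of the Gram matrix of $\mathcal W$. The entries of this matrix are path counts in networks of polynomial size.

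*Remark* 3. If $\Xi$ is an affine image of a polytope $\Xi'$, we may apply the theorem to $\Xi'$ and project. It therefore suffices for $\Xi$ to have some small extension with small slack ratio.

## 3. Hulls over boxes

Every box has slack ratio $1$. Rescaling a box to the unit cube does not increase the rank and only adds affine terms to the functions. Theorem 2.2 with $b=m$ gives the following result.

**Corollary 3.1.** *Let $A\in\mathbb R^{m\times n}$ have rank at most $r$, where $r\ge1$. The convex hull of the graph of $y^\top Ax$ over any product of two bounded boxes has extension complexity at most $(m+n)^{2^{O(r^2)}}$.*

Binary expansions of integer variables are another source of low rank. The product of one expanded variable with one continuous variable is convexified in [10]. The next result allows many continuous variables with constraints among them.

**Corollary 3.2.** *Fix $r$, and let $v_i=\sum_{j=1}^p2^{j-1}y_{ij}$ for $i=1,\dots,r$. If $\Xi\subseteq\mathbb R^n$ has slack ratio $\sigma$, then*

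$$\operatorname{conv}\{(x;y;xv^\top)\mid x\in\Xi,\ y\in\{0,1\}^{r\times p}\}$$

*has a formulation of size polynomial in $n$, $p$, $\sigma$, and $\operatorname{xc}(\Xi)$.*

*Proof.* All products depend on $y$ through the $r$ linear forms $v_i$. Relaxing the integrality of $y$ does not change the hull, so Theorem 2.2 applies. $\square$

The exponent in Corollary 3.1 must grow with the rank. The proof of the next result is in the appendix.

**Proposition 3.3.** *Let $r\ge2$, and let $p\ge2$ be a power of two. Set $m=r(p-1)$ and $n=r(r-1)(p^2-1)$. There is a matrix $A\in\mathbb R^{m\times n}$ of rank at most $r$ such that the convex hull of the graph of $y^\top Ax$ over the unit boxes has extension complexity at least $p^{r/2}\ge(n/r^2)^{r/4}$.*

## 4. Convex hulls for network interdiction problems

In the dual formulation studied in [7], the follower's variables range over

$$\Xi_{\rm net}=\{(\theta;\gamma)\mid\theta_i-\theta_j+\gamma_{ij}\ge\rho_{ij}\text{ for all arcs }(i,j),\ \ 0\le\theta\le\hat\theta,\ \ 0\le\gamma\le\hat\gamma\},$$

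where $\rho$ is the vector of rewards. Suppose that the leader selects at most $b$ of $m$ actions and thereby reduces the capacities from $c$ to $c-Ey$. With supplies $f$, the leader minimizes $f^\top\theta+c^\top\gamma-\gamma^\top Ey$.

The matrix $E$ has low rank when actions operate through few channels. For example, the network may consist of $r$ regions, with each action removing its own fraction of the nominal capacity of each region.

**Corollary 4.1.** *Fix $r$. Assume that $E$ has rank at most $r$, that $\Xi_{\rm net}\neq\emptyset$, and that $\rho$, $\hat\theta$, and $\hat\gamma$ have integer entries of absolute value at most $W$, where $W\ge1$. Then*

$$\operatorname{conv}\{(\theta;\gamma;y;\gamma^\top Ey)\mid(\theta;\gamma)\in\Xi_{\rm net},\ y\in\Delta_{m,b}\}$$

*has a formulation of size polynomial in the size of the network, $m$, and $W$. The hull is the same for binary and continuous $y$.*

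*Proof.* The system defining $\Xi_{\rm net}$ is totally unimodular. Its slacks at vertices are therefore integers between $0$ and $3W$. Apply Theorem 2.2 with $\sigma=3W$. $\square$

This hull includes the budget constraint, and it gives the exact optimal value for all supplies, nominal capacities, and linear action costs. The corollary does not cover independent interdiction of every arc, since $E$ is then diagonal and typically has full rank.

## 5. Conclusion

For bilinear functions of fixed rank, a polynomial-size hull formulation remains available when the simplex of [7] is replaced by a box or a cardinality budget. This requires the other factor to have a compact formulation and a polynomially bounded slack ratio. For two boxes, no assumption other than fixed rank is needed.

The exponent of our construction is far too large for direct computation, and the best exponent lies between $\Omega(r)$ and $2^{O(r^2)}$. We do not know whether the dependence on the slack ratio can be removed. We also leave open whether the budget set can be replaced by a product of simplices or by a general matroid polytope.

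## 6. Appendix

*Proof of Proposition* 2.7. Every Euclidean norm equals $\|Ta\|_2$ for a unique upper triangular matrix $T$ with positive diagonal. We identify the norm with $T$. Then $T\sim_tT'$ means that $T'T^{-1}$ and its inverse have operator norm at most $t$. This relation is preserved when both matrices are multiplied on the right by the same invertible matrix.

We round $T$ one diagonal at a time. Set $t_0=Q^8$ and $t_{k+1}=t_k^{2d+1}$, so that $t_d=\Theta$. Let $\mathcal G_k$ be the group of unit upper triangular matrices whose first $k-1$ superdiagonals vanish. On $\mathcal G_k$, the $k$th superdiagonal of a product is the sum of those of the factors.

Let $R_0$ be the diagonal matrix obtained by rounding each $T_{ii}$ down to an integer power of $t_0$. Let $B_0$ be the diagonal part of $TR_0^{-1}$, and put $T_1=B_0^{-1}TR_0^{-1}\in\mathcal G_1$.

For $1\le k<d$, round the $k$th superdiagonal of $T_k$ down to multiples of $t_k$. Let $R_k$ be the identity plus this rounded superdiagonal, and let $B_k$ be the identity plus the remainders. Then

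$$T_{k+1}=B_k^{-1}T_kR_k^{-1}\in\mathcal G_{k+1}.$$

Both $B_k$ and $B_k^{-1}$ have norm at most $t_k^d$. For $k=0$ this is immediate. For $k\ge1$ it holds because $B_k-I$ is nilpotent and has norm at most $t_k$. Since $T_d=I$, we obtain

$$T=B_0\cdots B_{d-1}\hat T,\qquad\hat T=R_{d-1}\cdots R_0.$$

In particular, $\hat T\sim_\Theta T$. We define $\phi[\nu]=\phi_{\hat T}$.

For (i), any two norms within a factor $Q^4$ of $\nu$ are within a factor $t_0$ of each other. Their diagonal entries differ by a factor of at most $t_0$, so each diagonal entry of $R_0$ takes at most two values.

By induction, two such matrices that share $R_0,\dots,R_{k-1}$ satisfy $T_k\sim_{t_k}T'_k$. The differences between their $k$th superdiagonal entries are entries of $T'_kT_k^{-1}$, so they have absolute value at most $t_k$. Each superdiagonal entry of $R_k$ therefore takes at most two values. Altogether, $\hat T$ takes at most $2^{d(d+1)/2}=D$ values.

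For (ii), take $\omega_j$ and $\hat a_j$ from (2.1) for the matrix $\hat T$, and set $e_j=\omega_ja_j-\hat T^{-1}\hat a_j/H$. Then (2.8) holds, and $\nu(e_j)\le\Theta\sqrt d/H\le\epsilon$. If $\omega_j<1$, then $\omega_j\|\hat Ta_j\|_\infty=H$, and so $\omega_j\nu(a_j)\ge H/\Theta\ge1/\epsilon$. $\square$

*Proof of Proposition* 3.3. Use variables $y_{it}$ for $i\le r$ and $1\le t<p$, and put $v_i=\sum_ty_{it}$. At binary points,

$$\pi_i:=\sum_t(2t-1)y_{it}\ge v_i^2,$$

with equality exactly when the ones come first.

For each pair $i<j$, consider the two forms $w=v_i+pv_j$ and $w=v_i+p(p-1-v_j)$. Give each form its own variables $x_{wt}$, $1\le t<p^2$. At binary points,

$$\sum_tx_{wt}(2t-1-2w)\ge-w^2,$$

with equality exactly when $x_{wt}=1$ for $t\le w$ and $x_{wt}=0$ otherwise.

The products $v_iv_j$ cancel in $\sum_ww^2$. Hence this sum equals $\sum_ic_iv_i^2+l(v)$, where $c_i>0$ and $l$ is affine. It follows that

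$$\sum_w\sum_tx_{wt}(2t-1-2w)+\sum_ic_i\pi_i+l(v)\ge0$$

at all binary points. Let $y^\top Ax$ be the bilinear part of the left-hand side. It depends on $y$ only through $v$, so $A$ has rank at most $r$.

The inequality defines a face of the hull whose vertices correspond to the vectors $v\in\{0,\dots,p-1\}^r$. On these vertices, the indicator of each value of $v_i+pv_j$ is affine in $x$. The same is therefore true of every product of two binary digits of $v$. Thus the face projects onto the correlation polytope $\operatorname{conv}\{\xi\xi^\top\mid\xi\in\{0,1\}^k\}$ with $k=r\log_2p$. This polytope has extension complexity at least $1.5^k$ [16], and $1.5^k\ge p^{r/2}$. $\square$
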